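# Group sparse recovery under bit errors: the capacity threshold, and a polynomial-time decoder that approaches it for long groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal with at most $k$ nonzero groups among $M$ groups of size $d$, observed through $n$ Gaussian measurements. Each measurement is multiplied by a random gain in $[1,2)$, dithered and written in binary. Its digits are sent without coding through a known memoryless channel of symmetric capacity $C$, so every measurement may be corrupted. With infinitely many digits, we prove that exact recovery succeeds with probability one if $nC>kd$, and fails for almost every signal if $nC<kd$. Our main result is a decoder for $B$ digits per measurement that runs in polynomial time for each fixed channel and $\delta>0$. Suppose that $nC\ge(1+\delta)\Delta$, where $\Delta$ is the risk of a block denoiser, and that $n$ exceeds a logarithmic lower bound. Then any fixed signal of norm below a constant is recovered with error $O(2^{-B})$, with probability at least $1-Be^{-cn}$. For $d\ge12\ln(M/k)+8$ one has $\Delta\le k(d+8)$. Thus, for long groups and long words, uncoded compressed sensing approaches the Shannon limit of a symmetric channel with efficient decoding.

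**Keywords.** Compressed sensing; group sparse; impulsive noise; bit errors; channel capacity; approximate message passing.

**AMS Classification (2010):** 94A12, 94A15, 94A24, 68P30

## 1 Introduction

In compressed sensing, a structured signal $x\in\mathbb R^N$ is reconstructed from
$$b=\Phi x+z, \tag{1.1}$$
where $\Phi\in\mathbb R^{n\times N}$ and $z$ is noise. Let the coordinates be partitioned into $M$ groups of size $d$. Write $\Sigma_k$ for the set of vectors with at most $k$ nonzero groups, and $\|x\|_{2,\mathcal I}$ for the sum of the Euclidean norms of the groups [1]. For impulsive noise, Huang, Zhang, Wang and Wang [2], following [3], studied the model
$$\min_{\hat x}\ \|\hat x\|_{2,\mathcal I}+\frac1\nu\|\Phi\hat x-b\|_p^p,\qquad 0\le p<2. \tag{1.2}$$
Transmission faults are among their motivations, and their experiments on fetal ECG signals use noise that imitates bit errors. Their error bound is proportional to a bound on $\|z\|_p$, and they name random noise as a topic for further work.

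We ask what bit errors really cost. Suppose that each measurement is a word of $B$ bits, and each bit is flipped with probability $\kappa$. A word survives with probability $(1-\kappa)^B$, so for long words almost none survives. Guarantees for sparse corruption [4–7] rely on the uncorrupted measurements and then give nothing. For $p<1$, model (1.2) has an error floor that no increase of $B$ removes (Remark 3.2).

On the other hand, the $nB$ received bits can carry $nBC$ bits of information, where $C=1-h_2(\kappa)$ and $h_2$ is the binary entropy. Describing $x$ to accuracy $2^{-B}$ takes about $kdB$ bits. An ideal source code followed by an ideal channel code therefore needs
$$n\approx kd/C. \tag{1.3}$$
We show that a sensor can approach (1.3) with neither code.

Several lines of work are close to this question. Dimension thresholds for analog compression and signal separation appear in [8, 9]. Specially structured matrices reach such thresholds for compression [10] and for sparse noise [11]. Exponentially small quantization error is obtained in [12] with a periodic quantizer, and in [13], robustly to sign flips, with adaptively chosen thresholds. These works do not attain the exponent (1.3) for a noisy channel. Sparse superposition codes use Gaussian matrices to approach capacity for discrete messages, by power allocation [14] or spatial coupling [15].

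Our basic iteration is generalized approximate message passing (AMP) [16], which was applied to quantized measurements in [17]. The link between denoising risk and recovery thresholds, including the use of James–Stein shrinkage for long groups, comes from [18]. The standard analysis of AMP covers a fixed number of iterations [19], and the finite-sample analyses [20, 21] cover fewer than $n$. Here every digit is noisy, so the problem never becomes easier as the error decreases, and the number of iterations grows with $B$.

The contributions of this paper are the following.

- First, for the model of Section 2 with infinitely many digits, we prove that $nC=kd$ is the threshold for exact recovery, for all $n,k,d,M$ (Theorem 3.1).
- Second, we give a polynomial-time decoder with error $O(2^{-B})$ whenever $nC$ exceeds the risk $\Delta$ of a Lipschitz denoiser by a fixed factor, under mild conditions on $n$ and $\|x\|_2$ (Theorem 5.1). The word length may be exponentially large in $n$.
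- Third, we deduce that (1.3) is approached in polynomial time for long groups. For every group size, bit errors cost at most a factor $(1+\delta)/C$ over the usual noiseless threshold of $l_{2,\mathcal I}$ minimization (Corollary 5.1).

To our knowledge, no efficient decoder was previously shown to approach (1.3) from uncoded, scalar-quantized Gaussian measurements.

Two ideas drive the proof. Random gains spread over one octave make the normalized Fisher information of a received word the same at every scale, and de Bruijn's identity shows that it can be made at least nearly $C$. Also, searching for the Onsager correction of AMP, instead of prescribing it, gives a failure exponent that does not depend on the number of iterations. This allows repeated restarts with the same matrix.

Section 2 contains the model and two lemmas, which are proved in the Appendix. Section 3 treats exact recovery. The decoder is described in Section 4 and analyzed in Section 5. Section 6 concludes.

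## 2 Some preliminaries

We write $\{t\}$ for the fractional part and $\|\cdot\|$ for the Euclidean or operator norm. Entropy $H$ and mutual information $I$ are in bits.

**(i) The measurement model.** The matrix $\Phi$ has independent $N(0,1)$ entries and rows $a_i$. The vectors $x$ and $z$ are fixed. The gains $\gamma_i$ and dithers $\theta_i$ are independent of each other and of $\Phi$, with $\log_2\gamma_i$ and $\theta_i$ uniform on $[0,1)$. The sensor forms the binary expansions
$$\Theta_i=\{\gamma_ib_i+\theta_i\}=0.\Theta_{i1}\Theta_{i2}\ldots \tag{2.1}$$
Each digit passes independently through a channel $Q(y\mid0),Q(y\mid1)$ and produces $Y_{ij}$. The output alphabet is finite, and outputs that never occur are discarded. The decoder knows $\Phi,\gamma,\theta,Q$ and the $Y_{ij}$ with $j\le B$.

Let $C$ be the mutual information of $Q$ under a uniform input. It is the capacity when $Q$ is symmetric. We assume $C>0$, so that
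$$\beta=\tfrac12\sum_y|Q(y\mid0)-Q(y\mid1)|>0.$$

Because of the dither, $\Theta$ is uniform on $[0,1)^n$ and independent of $(\Phi,\gamma)$. Hence **$\Phi$ is independent of $(\gamma,\Theta,Y)$**. Moreover, for any real $w$,
$$\gamma_iw+\theta_i\equiv\Theta_i+\gamma_i(w-b_i)\pmod 1. \tag{2.2}$$

**(ii) Denoisers.** A *denoiser of risk $\Delta$* for a set $\Sigma\subset\mathbb R^N$ is a family of 2-Lipschitz maps $\mathcal D_\tau:\mathbb R^N\to\mathbb R^N$ such that, for $g\sim N(0,I_N)$,
$$E\|\mathcal D_\tau(x_0+\tau g)-x_0\|^2\le\Delta\tau^2\qquad(x_0\in\Sigma,\ \tau>0).$$
By the Lipschitz property, every $x\in\mathbb R^N$ then satisfies
$$E\|\mathcal D_\tau(x+\tau g)-x\|\le\tau\sqrt\Delta+3\operatorname{dist}(x,\Sigma). \tag{2.3}$$
The following bounds are of a standard kind; compare [18].

**Lemma 2.1.** *Let $\vartheta=\sqrt{2\ln(M/k)}$ and $g\sim N(0,I_d)$. Block soft thresholding and block James–Stein shrinkage give denoisers for $\Sigma_k$ of respective risks*
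$$\Delta_1=\min_{\lambda\ge0}\big\{k(d+\lambda^2)+(M-k)E(\|g\|-\lambda)_+^2\big\},$$
$$\Delta_2=k\big(8+\max\{d,\ \vartheta^2+2\vartheta\sqrt d+4\}\big).$$
*If $d\ge12\ln(M/k)+8$, then $\Delta_2=k(d+8)$.*

The quantity $\Delta_1\le N$ is the usual formula for the noiseless phase transition of $l_{2,\mathcal I}$ minimization [18, 22].

**(iii) The score of a window of digits.** Fix an integer $W\ge1$. Let $U$ be uniform on $[0,1)$, and let $V$ be the channel output for its first $W$ digits. Put $\Omega_\rho=\{U+\rho g\}$, where $g\sim N(0,1)$ is independent of $(U,V)$. Define the 1-periodic functions
$$f_\rho(\omega,y)=P(V=y\mid\Omega_\rho=\omega),\qquad S_\rho(\omega,y)=\rho\,\partial_\omega\ln f_\rho(\omega,y).$$

**Lemma 2.2.** *There is $\rho_*\in\{2^{-W},\dots,2^{-1}\}$ with the following property. Let $\log_2(\rho/\rho_*)$ be uniform on $[0,1)$ and independent of $(U,V,g)$. Then*
$$J:=E\,S_\rho(\Omega_\rho,V)^2=-E\,[g\,S_\rho(\Omega_\rho,V)],\qquad C-3/W\le J\le1. \tag{2.4}$$
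*There is also $\Lambda=\Lambda(Q,W)\ge1$ such that $|S_\rho|\le\Lambda$ and $|\rho\,\partial_\omega S_\rho|\le\Lambda$ for $\rho_*\le\rho\le2\rho_*$.*

**(iv) Standard tools.** We use Hoeffding's inequality for sub-Gaussian variables and the following facts; see [23].

- An $l$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2l^2)}$.
- A standard Gaussian $a\times a'$ matrix has norm above $\sqrt a+\sqrt{a'}+t$ with probability at most $e^{-t^2/2}$.
- For $\eta\le1$, the unit sphere of $\mathbb R^a$ has an $\eta$-net of at most $(3/\eta)^a$ points.

Finally, comparing a sum with an integral shows that a normal variable of standard deviation $\sigma$, reduced modulo 1, has density at most $1+1/(\sigma\sqrt{2\pi})$.

## 3 Analysis on the measurement model

We begin with unlimited precision and unlimited computation.

**Theorem 3.1.** *Let $B=\infty$ and $z=0$.*

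*(a) If $nC>kd$, there is a decoder that recovers each $x\in\Sigma_k$ exactly with probability one.*

*(b) If $nC<kd$, fix any matrix, any gains and any $k$ groups. For every measurable decoder, and Lebesgue almost every $x$ supported on these groups, the probability of exact recovery is zero.*

**Remark 3.1.** For a noiseless channel, (a) is the familiar fact that $kd+1$ generic measurements suffice. In general the theorem is a dimension count in the spirit of [8, 9]. Part (b) needs more than Shannon's converse, because the channel is used infinitely often. Its proof uses self-similarity, as in Furstenberg's principle of dimension conservation [24].

**Remark 3.2.** Model (1.2) behaves differently. Take the binary symmetric channel with $0<\kappa<1/2$, and $z=0$. Apply (1.2) with $0\le p<1$ to data $\tilde b$ satisfying $\gamma_i\tilde b_i+\theta_i\equiv0.Y_{i1}\ldots Y_{iB}$ modulo 1.

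A nonzero local minimizer $\tilde x$ must fit some $\tilde b_i$ exactly. Otherwise the objective along $t\tilde x$ would be strictly concave or strictly increasing near $t=1$.

Let $j=\lceil\kappa^{-1}\ln(3n^2)\rceil\le B$. A received word lies within $2^{-j}$ of $\Theta_i$ modulo 1 only if its first $j$ digits form one of three patterns. This has probability at most $3(1-\kappa)^j\le n^{-2}$. So with probability at least $1-1/n$,
$$\|\tilde x-x\|\ge2^{-j-1}/\max_i\|a_i\|$$
for all $\nu$ and all nonzero local minimizers, however large $B$ is.

**Proof of Theorem 3.1.** (a) Put
$$\iota(t,y)=\log_2\frac{2Q(y\mid t)}{Q(y\mid0)+Q(y\mid1)}.$$
For an array $w$ of $n$ words of length $B$, let $I_B(w)=\sum_{i,j}\iota(w_{ij},Y_{ij})$. The average of $2^{I_B(w)}$ over all arrays is 1. Let $w(x')$ consist of the first $B$ digits of the numbers $\{\gamma_i\langle a_i,x'\rangle+\theta_i\}$. We regard words as integers modulo $2^B$.

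Fix $r\in(kd,nC)$. Call $x'\in\Sigma_k$ admissible if $I_B(w(x'))\ge rB$ for all large $B$. The true signal is almost surely admissible, by the law of large numbers. We show that almost surely no other vector is.

Fix an integer $l\ge1$. The set
$$\mathcal S=\{x'\in\Sigma_k:1/l\le\|x'-x\|\le l\}$$
contains a $2^{-B}$-net of $O(2^{kdB})$ points, with a constant independent of $B$. Suppose that $\max_i\|a_i\|\le l$. Then for each $x'\in\mathcal S$ we have $w(x')=w(x'')+h$, for a net point $x''$ and some $h\in\mathbb Z^n$ with $\|h\|_\infty\le2l+1$.

Now fix $x''$ and $h$, and condition only on $(\gamma,\Theta,Y)$. By (2.2), the words of $w(x'')+h$ are independent, and each takes any given value with probability at most $(1+l)2^{-B}$. Markov's inequality gives
$$P\big(I_B(w(x'')+h)\ge rB\big)\le(1+l)^n2^{-rB}.$$
The union bound over $x''$ and $h$ is $O(2^{(kd-r)B})$, which is summable in $B$. The Borel–Cantelli lemma and a union over $l$ prove (a).

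(b) Put $D=kd$. It suffices to take $x$ uniform on a unit cube in the given coordinates. Absorbing a translation into the dither, assume $x\in[0,1)^D$. Then $\Theta=\{\Gamma x+\theta\}$ for a fixed matrix $\Gamma$.

Let $X_j\in\{0,1\}^D$ be the $j$-th digit vector of $x$. The triples $Z_j=(X_j,\Theta_{\cdot j},Y_{\cdot j})$ are independent and identically distributed, and $\theta=\{\Theta-\Gamma x\}$. Deleting the first $j$ triples replaces $x$, $\Theta$ and $\theta$ by
$$x^{(j)}=\{2^jx\},\qquad \Theta^{(j)}=\{2^j\Theta\},\qquad \theta^{(j)}=\{2^j\theta+\Gamma\lfloor2^jx\rfloor\}.$$
In particular, $\theta^{(j)}$ is determined by $\theta$ and $X_{\le j}$.

The dither is independent of $x$, and $I(x;Y_{\le j}\mid\theta)\le njC$. For positive integers $a,r,l$, the chain rule over $r$ blocks of length $a$ and stationarity therefore give
$$raD-nC(ra+l)\le H(X_{\le ra}\mid\theta,Y_{\le ra+l})\le r\,H(X_{\le a}\mid\theta,Y_{\le l}).$$
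Divide by $r$, let $r\to\infty$, and then let $l\to\infty$. We obtain
$$H(X_{\le a}\mid\theta,Y)\ge a(D-nC). \tag{3.1}$$

Let $\mathcal E$ be the event that $x$ is an atom of its conditional law given $(\theta,Y)$. Conditioning additionally on a variable with finitely many values changes such an event only by a null set. Indeed, the old conditional law is a finite mixture of the new ones, and it has only countably many atoms.

Adjoin the finitely valued variable $(Z_{\le j},\lfloor\Theta^{(j)}-\Gamma x^{(j)}\rfloor)$. Then $(\theta,Y)$ and $(\theta^{(j)},Y_{>j})$ determine each other, and so do $x$ and $x^{(j)}$. Thus $\mathcal E$ agrees almost surely with an event determined by $Z_{>j}$, for every $j$. By Kolmogorov's law, $P(\mathcal E)\in\{0,1\}$.

Let $\pi_a$ be the conditional probability, given $(\theta,Y)$, of the realized value of $X_{\le a}$. If $P(\mathcal E)=1$, then $-a^{-1}\log_2\pi_a\to0$ almost surely. These variables are uniformly integrable, because $P(-\log_2\pi_a>aD+t)\le2^{-t}$. Their means therefore tend to zero, which contradicts (3.1). So the conditional law of $x$ almost surely has no atoms, and (b) follows. □

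## 4 Algorithm

Fix $\delta\in(0,1]$ and a denoiser of risk $\Delta$. Take $W=\lceil18/(\delta C)\rceil$ in Lemma 2.2, so that $J\ge(1-\delta/6)C$.

The last $\lceil\delta n/8\rceil$ rows of $\Phi$ are reserved for validation. The first $m=n-\lceil\delta n/8\rceil$ rows form a matrix $A$. Set
$$q_0=(1+\delta/3)^{-1/2},\qquad q=\frac{1+q_0}2,\qquad \eta=\frac{(q-q_0)J^{3/2}}{50\Lambda},\qquad R=4+\sqrt{N/m}.$$
A constant $L\ge1$, depending only on $Q$ and $\delta$, is chosen in Section 5. Let $T$ be the least integer with $Lq^{T+1}\le1/32$, and let $\ell_0=\lceil\log_2(2L/\rho_*)\rceil$.

The decoder works in stages $\ell=\ell_0,\dots,B-W-5$. Stage $\ell$ aims to reduce the error from $2^{-\ell}$ to $2^{-\ell-1}$. It uses the scales
$$\sigma_t=Lq^t2^{-\ell},\qquad \tau_t=\sigma_t/\sqrt{mJ},$$
which satisfy $\sigma_{T+1}\le2^{-\ell-5}<\sigma_T$.

**A. Message passing with a searched correction**

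For $1\le t\le T$ and $i\le m$, let $j_i$ be the integer for which
$$\rho_i=2^{j_i}\gamma_i\sigma_t\in[\rho_*,2\rho_*).$$
The range of $\ell$ ensures $0\le j_i\le B-W$. For $w\in\mathbb R^m$, define
$$\mathcal S_t(w)_i=S_{\rho_i}\big(2^{j_i}(\gamma_iw_i+\theta_i),\ (Y_{i,j_i+1},\dots,Y_{i,j_i+W})\big). \tag{4.1}$$

Given a starting vector $x^0$ and an auxiliary vector $g_0\in\mathbb R^m$, put $x^1=\mathcal D_{\tau_0}(x^0)$. For $t=1,\dots,T$, iterate
$$s^t=\mathcal S_t(Ax^t+o^t),\qquad x^{t+1}=\mathcal D_{\tau_t}\Big(x^t+\tau_tA^\top\frac{s^t}{\|s^t\|}\Big), \tag{4.2}$$
with the convention $0/0=0$.

The vector $o^t$ plays the role of the Onsager correction. It ranges over a grid $\mathcal G_t$ in $\operatorname{span}(g_0,s^1,\dots,s^{t-1})$. In the Gram–Schmidt basis of this space, the coordinates of grid points are the multiples of $\eta\sigma_t\sqrt{m/T}$ of absolute value at most $R\sigma_t\sqrt m$. Hence every vector of the span with norm at most $R\sigma_t\sqrt m$ lies within $\eta\sigma_t\sqrt m$ of $\mathcal G_t$.

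Following all choices produces a list of at most
$$(3R\sqrt T/\eta)^{T^2} \tag{4.3}$$
candidates $x^{T+1}$.

**B. Validation and restart**

Let $\chi(y)=\operatorname{sign}(Q(y\mid0)-Q(y\mid1))$. A candidate $x'$ is *accepted* at stage $\ell$ if
$$\frac1{n-m}\sum_{i>m}\chi(Y_{i,\ell+1})\sin\!\big(2\pi2^\ell(\gamma_i\langle a_i,x'\rangle+\theta_i)\big)\ge\frac\beta\pi. \tag{4.4}$$
Each stage starts from the previous estimate plus fresh Gaussian noise. This increases the error by a constant factor, but it hides most of the dependence of the estimate on the data.

---

**Algorithm 1: Restarted message passing**

1. Set $\hat x=0$.
2. For $\ell=\ell_0,\dots,B-W-5$:
   - draw fresh $\zeta\sim N(0,I_N)$ and $g_0\sim N(0,I_m)$, and set $x^0=\hat x+\tau_0\zeta$;
   - run (4.2) for all choices $o^t\in\mathcal G_t$;
   - if a candidate is accepted, replace $\hat x$ by the first such candidate; otherwise leave the loop.
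3. Return $\hat x$.

---

We count real arithmetic operations. A Gaussian draw, and an evaluation of an elementary function or of the fixed function $S$, each count as one operation.

## 5 Convergence analysis

**Theorem 5.1.** *For each channel $Q$ with $C>0$ and each $\delta\in(0,1]$, there are constants $L,K,c>0$ with the following property. Let $\Sigma\subset\mathbb R^N$ have a denoiser of risk $\Delta$, and suppose that*
$$nC\ge(1+\delta)\Delta,\qquad n\ge K\ln(2+N/n). \tag{5.1}$$
*Then for every $B\ge1$, every fixed $z$ and every fixed $x$ with $\|x\|\le1/K$, Algorithm 1 satisfies*
$$\|\hat x-x\|\le K\Big(2^{-B}+\operatorname{dist}(x,\Sigma)+\frac{\|z\|}{\sqrt n}\Big) \tag{5.2}$$
*with probability at least $1-Be^{-cn}$. It uses at most $KB(1+N/n)^K$ denoiser calls and $KB(1+N/n)^KnN$ other operations.*

Lemma 2.1 gives the following consequence.

**Corollary 5.1.** *For $\Sigma=\Sigma_k$, with the other assumptions unchanged, (5.2) is attained in polynomial time in each of these cases:*

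*(a) $d\ge12\ln(M/k)+8$ and $n\ge(1+\delta)k(d+8)/C$;*

*(b) $d$ is arbitrary and $n\ge(1+\delta)\Delta_1/C$.*

*In particular, $n\ge(1+\delta)N/C$ suffices without sparsity.*

**Remark 5.1.** For a symmetric channel, (a) is asymptotically optimal among all coding schemes. Suppose that some encoder and decoder use the channel $nB$ times and achieve error $K2^{-B}$, with probability at least $1-p_e$, for each $x\in\Sigma_k$ of norm at most $1/K$. This set contains at least $(2^B/2K^2)^{kd}$ points at mutual distances above $2K2^{-B}$. Fano's inequality [25] gives
$$nBC+1\ge(1-p_e)\,kd\,\big(B-\log_2(2K^2)\big).$$
Hence $n\ge(1-o(1))kd/C$ as $B\to\infty$ and $p_e\to0$. The bound in (a) exceeds $kd/C$ by the factor $(1+\delta)(1+8/d)$.

**Remark 5.2.** The condition $\|x\|\le1/K$ asks the range of the quantizer to exceed the signal level by a constant factor. It costs a constant number of digits per word. Apart from this scaling and the choice of $n$, the sensor needs no knowledge of the channel or of the signal structure.

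The proof uses three lemmas. Taking $K$ large, we may assume $m\ge(1-\delta/6)n$. Then (5.1) gives
$$mJ\ge(1-\delta/6)^2(1+\delta)\Delta\ge(1+\delta/3)\Delta,\qquad\text{so}\qquad \tau_t\sqrt\Delta\le q_0\sigma_t. \tag{5.3}$$

The first lemma is the Gaussian conditioning technique of [26, 19], in an explicit form close to that of [21]. We include its proof because our choices of vectors depend on the auxiliary Gaussian variables.

Let $\mathcal X$ be a random element. Let $g_1,\dots,g_T\in\mathbb R^m$, $g'_1,\dots,g'_T\in\mathbb R^N$ and $\tilde A\in\mathbb R^{m\times N}$ be standard Gaussian, independent of each other and of $\mathcal X$. Suppose that $e^t\in\mathbb R^N$ is a function of $\mathcal X$ and $(g_j,g'_j)_{1\le j<t}$, and that $s^t\in\mathbb R^m$ is a function of these variables and $g_t$.

Let $v_1,v_2,\dots$ and $u_1,u_2,\dots$ be the Gram–Schmidt vectors of $(e^t)$ and $(s^t)$, using the zero vector when no new direction appears. Let $P_t$ and $P'_t$ project onto the orthogonal complements of $u_1,\dots,u_t$ and $v_1,\dots,v_t$, respectively. Define
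$$A=\sum_{t=1}^TP_{t-1}g_tv_t^\top+\sum_{t=1}^Tu_t(P'_tg'_t)^\top+P_T\tilde AP'_T, \tag{5.4}$$
$$\Xi_{ij}=\langle g_i,u_j\rangle\quad(j<i),\qquad \Xi_{ij}=\langle g'_j,v_i\rangle\quad(j\ge i).$$

**Lemma 5.1.** *The matrix (5.4) is standard Gaussian and independent of $\mathcal X$, and $E\exp(\|\Xi\|_F^2/4)\le2^{T^2/2}$. The vector $Ae^t$ is determined once $g_t$ is drawn, and $A^\top s^t$ once $g'_t$ is drawn. Moreover,*
$$Ae^t-\sum_{j=1}^t\langle v_j,e^t\rangle g_j\in\operatorname{span}(s^1,\dots,s^{t-1}). \tag{5.5}$$
*If $s\in\operatorname{span}(s^1,\dots,s^t)$ and $\mu_j=\langle u_j,s\rangle$, then*
$$A^\top s=\sum_{j=1}^t\mu_jg'_j+\sum_{i=1}^t\big(\langle g_i,s\rangle-(\Xi\mu)_i\big)v_i. \tag{5.6}$$

**Proof.** Given the variables that precede $g'_t$, the matrix $u_t(P'_tg'_t)^\top+P_t\tilde AP'_t$ has the law of $P_{t-1}\tilde AP'_t$. Given those that precede $g_t$, the matrix $P_{t-1}g_tv_t^\top+P_{t-1}\tilde AP'_t$ has the law of $P_{t-1}\tilde AP'_{t-1}$. Applying these facts for $t=T,\dots,1$ shows that $A$ has the law of $\tilde A$, given $\mathcal X$.

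For nonzero $v_t$ and $u_t$, (5.4) gives
$$Av_t=P_{t-1}g_t+\sum_{j<t}\langle g'_j,v_t\rangle u_j,\qquad A^\top u_t=P'_tg'_t+\sum_{i=1}^t\langle g_i,u_t\rangle v_i.$$
These formulas show when the products are determined. The first implies (5.5). The second implies (5.6), because
$$\sum_{j\ge i}\mu_j\langle g_i,u_j\rangle=\langle g_i,s\rangle-\sum_{j<i}\mu_j\Xi_{ij}.$$

Finally, reveal the $T^2$ entries of $\Xi$ in the order in which they arise. Each is conditionally either standard normal or zero. This proves the moment bound. □

Put $\varepsilon=\operatorname{dist}(x,\Sigma)+\|z\|/\sqrt n$. Call stage $\ell$ *regular* if $\varepsilon\le\eta\sqrt\delta\,2^{-\ell-7}$. In a regular stage, for $t\le T$,
$$3\varepsilon\le\eta\sigma_t,\qquad \|z\|\le\eta\sigma_t\sqrt m,\qquad \frac{\|z\|^2}{n-m}\le4^{-\ell-5}. \tag{5.7}$$
The *ideal start* of a stage is $x^0=x+\tau_0\zeta$. The essential point of the next lemma is that $c_1$ does not depend on $L$ or $T$.

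**Lemma 5.2.** *There is $c_1=c_1(Q,\delta)>0$ such that, for every $L\ge1$, the following holds with some $K_1=K_1(Q,\delta,L)$. Assume (5.3) and $m\ge4(T+1)$. In a regular stage with the ideal start, some candidate lies within $2^{-\ell-5}$ of $x$, except with probability at most $K_1R^Te^{-c_1n}$.*

**Proof.** Let $\mathcal X$ consist of $\zeta$, $g_0$ and $(\gamma_i,\Theta_i,Y_i)_{i\le m}$. It is independent of $A$. Write $z'$ for the first $m$ entries of $z$. By (2.2),
$$\mathcal S_t(w)=\psi_t\Big(\frac{w-Ax-z'}{\sigma_t}\Big),\qquad \psi_t(r)_i=S_{\rho_i}\big(2^{j_i}\Theta_i+\rho_ir_i,\ (Y_{i,j_i+1},\dots,Y_{i,j_i+W})\big).$$
The map $\psi_t$ is $\Lambda$-Lipschitz and depends only on $(\gamma,\Theta,Y)$. For fixed $t$, the triples formed by $\rho_i$, $\{2^{j_i}\Theta_i\}$ and the window of outputs are independent copies of $(\rho,U,V)$ in Lemma 2.2. This is where the random gains are used.

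*Step 1: choice of a branch.* With $e^t=x^t-x$, iteration (4.2) depends on $A$ only through $Ae^t$ and $A^\top s^t$. We may therefore construct $A$ and one branch together by Lemma 5.1, without changing the law of $(A,\mathcal X)$.

Put $G=[g_0,g_1,\dots,g_T]$ and $G'=[g'_1,\dots,g'_T]$. At step $t$, define $\alpha\in\mathbb R^{T+1}$ by
$$\alpha_0=\big(1-\|e^t\|^2/\sigma_t^2\big)_+^{1/2},\qquad \alpha_j=\langle v_j,e^t\rangle/\sigma_t\quad(1\le j\le t),\qquad \alpha_j=0\quad(j>t).$$
By (5.5), the vector $o_*=\sigma_tG\alpha-Ae^t$ lies in $\operatorname{span}(g_0,s^1,\dots,s^{t-1})$. Let $o^t$ be a nearest point of $\mathcal G_t$ to $o_*$. This is one of the choices tried by the algorithm.

*Step 2: a good event.* Fix an $\eta$-net $\mathcal N$ of the unit sphere of $\mathbb R^{T+1}$ and an $(\eta/R)$-net $\mathcal N'$ of the unit sphere of $\mathbb R^T$. Consider the following conditions.

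(E1) $\|G\|\le2\sqrt m$, $\|G'\|\le R\sqrt m$, $\|A\|\le2\sqrt m+\sqrt N$ and $\|\Xi\|_F\le\eta\sqrt m$.

(E2) For all $1\le t\le T$ and $\alpha'\in\mathcal N$,
$$\|G^\top\psi_t(G\alpha')+mJ\alpha'\|\le2\eta m,\qquad \big|\,\|\psi_t(G\alpha')\|^2-mJ\,\big|\le\eta m.$$

(E3) For all $1\le t\le T$ and $\mu'\in\mathcal N'$,
$$\|\mathcal D_{\tau_t}(x+\tau_tG'\mu')-x\|\le\tau_t(\sqrt\Delta+\eta\sqrt m)+3\varepsilon.$$
The same bound holds for $t=0$ with $\zeta$ in place of $G'\mu'$.

Condition (E1) fails with probability at most $3e^{-m/8}+2^{T^2/2}e^{-\eta^2m/4}$. By (2.3) and Gaussian concentration, each inequality in (E3) fails with probability at most $e^{-\eta^2m/8}$.

For (E2), note that $G$ is a standard Gaussian matrix independent of $\psi_t$. For fixed unit vectors $\alpha',\alpha''$, the terms $(G\alpha'')_i\psi_t(G\alpha')_i$ are independent and bounded in absolute value by $\Lambda|(G\alpha'')_i|$. By (2.4), they have mean $-J\langle\alpha',\alpha''\rangle$. The terms $\psi_t(G\alpha')_i^2$ lie in $[0,\Lambda^2]$ and have mean $J$. Each of the two sums deviates from its mean by more than $\eta m$ with probability at most $2\exp(-c'\eta^2m/\Lambda^4)$, where $c'>0$ is absolute. Letting $\alpha''$ range over a $1/2$-net gives the norm bound in (E2).

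The number of inequalities depends on $T$, but their exponents do not. Hence (E1)–(E3) hold except with probability $K_1R^Te^{-c_1n}$.

*Step 3: induction.* Assume (E1)–(E3). We show that $\|e^t\|\le\sigma_t$ for $1\le t\le T+1$. For $t=1$, this follows from (E3), (5.3) and (5.7).

Suppose that it holds for some $t\le T$. Then $\alpha$ is a unit vector and $\|o_*\|\le R\sigma_t\sqrt m$, so $\|o^t-o_*\|\le\eta\sigma_t\sqrt m$. Choose $\alpha'\in\mathcal N$ within $\eta$ of $\alpha$. By (5.7) and (E1),
$$\Big\|\frac{Ae^t+o^t-z'}{\sigma_t}-G\alpha'\Big\|\le4\eta\sqrt m.$$
Thus $\|s^t-\psi_t(G\alpha')\|\le4\Lambda\eta\sqrt m$, and (E2) yields
$$\|G^\top s^t+mJ\alpha\|\le11\Lambda\eta m,\qquad \big|\,\|s^t\|-\sqrt{mJ}\,\big|\le5\Lambda\eta\sqrt{m/J}.$$
In particular $s^t\ne0$. The unit vector $s=s^t/\|s^t\|$ is within $5\Lambda\eta/J$ of $s^t/\sqrt{mJ}$. Therefore
$$\|G^\top s+\sqrt{mJ}\,\alpha\|\le21\Lambda\eta\sqrt m/J. \tag{5.8}$$

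Now $e^t=\tau_t\sqrt{mJ}\sum_{i=1}^t\alpha_iv_i$. Combining this with (5.6), (5.8) and (E1), we obtain
$$x^t+\tau_tA^\top s=x+\tau_t(G'\mu+\xi),\qquad \|\mu\|=1,\qquad \|\xi\|\le22\Lambda\eta\sqrt m/J.$$
Choose $\mu'\in\mathcal N'$ with $\|G'(\mu-\mu')\|\le\eta\sqrt m$. Since the denoiser is 2-Lipschitz, (E3) gives
$$\begin{aligned}\|e^{t+1}\|&\le\tau_t\big(\sqrt\Delta+\eta\sqrt m+46\Lambda\eta\sqrt m/J\big)+3\varepsilon\\ &\le\sigma_t\big(q_0+48\Lambda\eta J^{-3/2}\big)\le\sigma_{t+1}.\end{aligned}$$
The lemma follows because $\sigma_{T+1}\le2^{-\ell-5}$. □

Say that stage $\ell$ *fails* if it accepts a candidate at distance more than $2^{-\ell-1}$ from $x$, or if it is regular and accepts none.

**Lemma 5.3.** *There is $c_0=c_0(Q,\delta)\in(0,1]$ with the following property. For every $L\ge1$, if (5.1) holds with $K$ sufficiently large in terms of $Q,\delta,L$, then a stage with the ideal start fails with probability at most $e^{-c_0n}$.*

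**Proof.** With the ideal start, the list is independent of the validation data. Fix a candidate $x'$ and put $e=x'-x$.

Given $\Theta_i$, the mean of $\chi(Y_{i,\ell+1})$ is a constant plus $\beta(-1)^{\Theta_{i,\ell+1}}$. Use (2.2) and integrate over the uniform variable $\{2^\ell\Theta_i\}$. The $i$-th term of (4.4) is found to have mean
$$\frac{2\beta}\pi\,E\cos\!\big(2\pi2^\ell\gamma_i(\langle a_i,e\rangle-z_i)\big).$$
If $\|e\|>2^{-\ell-1}$, the expected cosine is at most $e^{-\pi^2/2}<1/4$. If $\|e\|\le2^{-\ell-5}$ and the stage is regular, then $\cos t\ge1-t^2/2$ and (5.7) show that its average over $i>m$ is at least
$$1-16\pi^2/1024>3/4.$$
By Hoeffding's inequality, the test errs in either case with probability at most $\exp(-\delta\beta^2n/(64\pi^2))$.

Put $c_0=\frac12\min\{c_1,\delta\beta^2/(64\pi^2)\}$. By Lemma 5.2 and (4.3), the stage fails with probability at most
$$\big(K_1R^T+(3R\sqrt T/\eta)^{T^2}\big)e^{-2c_0n}.$$
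The logarithm of the first factor is at most $\ln(2+N/n)$ times a constant depending on $Q,\delta,L$. For large $K$, (5.1) bounds it by $c_0n$ and also ensures $m\ge4(T+1)$. □

**Proof of Theorem 5.1.** Choose $L=\sqrt{2/c_0}$. This is possible because $c_0$ does not depend on $L$. Then choose $K\ge2^{\ell_0}$ large enough for Lemma 5.3.

Consider stage $\ell$ of the actual algorithm. Condition on the data, on the randomness of earlier stages and on the current $g_0$. The incoming estimate $\hat x$ is then fixed. So is the set $\mathcal F\subset\mathbb R^N$ of starting vectors from which the stage fails.

Suppose that $\|\hat x-x\|\le2^{-\ell}$. The likelihood ratio of $N(\hat x,\tau_0^2I)$ with respect to $N(x,\tau_0^2I)$ has second moment
$$\exp(\|\hat x-x\|^2/\tau_0^2)\le\exp(mJ/L^2)\le e^{c_0n/2}.$$
By the Cauchy–Schwarz inequality,
$$P_\zeta(\hat x+\tau_0\zeta\in\mathcal F)\le e^{c_0n/4}\,P_\zeta(x+\tau_0\zeta\in\mathcal F)^{1/2}.$$
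The right side does not involve $\hat x$. Take expectations, and apply Jensen's inequality and Lemma 5.3. The probability that stage $\ell$ is entered with error at most $2^{-\ell}$ and then fails is at most $e^{-c_0n/4}$.

The initial estimate $\hat x=0$ has error at most $2^{-\ell_0}$. Hence, with probability at least $1-Be^{-c_0n/4}$, every stage $\ell$ that is reached is entered with error at most $2^{-\ell}$ and does not fail.

On this event there are two possibilities. If the loop is completed or empty, the error is at most $2^{W+4-B}$. If the loop is left at stage $\ell$, that stage is not regular, and the error is at most
$$2^{-\ell}<2^7\varepsilon/(\eta\sqrt\delta).$$
Enlarging $K$ gives (5.2), with $c=c_0/4$. The operation count follows from (4.3), since $T$ and $\eta$ depend only on $Q$ and $\delta$. □

**Remark 5.3.** Theorem 5.1 also holds for burst errors. Suppose that the error sequences of different words are independent copies of a known stationary binary process, independent of the digits, with error probability below $1/2$ and entropy rate $h$. Put $C=1-h$. A window of $W$ digits then carries $(C-o(1))W$ bits, so the proof of Lemma 2.2 gives $J\ge(1-\delta/6)C$ for large $W$. The rest of Sections 4 and 5 uses only independence between words, stationarity within a word and the law of a single error.

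## 6 Conclusions

For dithered Gaussian measurements with random gains, bit errors move the threshold for exact group sparse recovery from $kd$ to $kd/C$. For long groups, this threshold is approached in polynomial time, with error proportional to the quantization step.

The decoder is a theoretical construction. Its constants and the degree of its running time grow rapidly as $\delta\to0$, and we report no experiments. It knows the channel, and its guarantee holds for each fixed signal rather than for all signals at once. For short groups there remains a gap between $kd/C$ and $\Delta/C$, as there is between $kd$ and $\Delta$ without noise. We do not know whether the threshold can be approached efficiently with equal gains.

## Appendix

**Proof of Lemma 2.1.** By scaling, take $\tau=1$. Both denoisers act on each group separately. Stein's identity gives the risk of $y\mapsto y+h(y)$ as $E[d+\|h(y)\|^2+2\operatorname{div}h(y)]$.

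Soft thresholding $y\mapsto(1-\lambda/\|y\|)_+y$ is 1-Lipschitz, with $\|h\|\le\lambda$ and $\operatorname{div}h\le0$. Its risk is at most $d+\lambda^2$ on any group, and equals $E(\|g\|-\lambda)_+^2$ on a zero group. This gives $\Delta_1$.

For James–Stein shrinkage $y\mapsto(1-\lambda^2/\|y\|^2)_+y$, take $\lambda=\sqrt d+\vartheta$. Its radial derivative is at most 2 and its tangential derivative at most 1, so it is 2-Lipschitz. The integrand in Stein's identity equals
$$\|y\|^2-d\quad(\|y\|\le\lambda),\qquad d+\frac{\lambda^2(\lambda^2-2d+4)}{\|y\|^2}\quad(\|y\|>\lambda).$$
It is therefore at most $\max\{d,\lambda^2-d+4\}$. On a zero group, the risk is at most
$$4E(\|g\|-\lambda)_+^2\le4\int_0^\infty2t\,e^{-(\vartheta+t)^2/2}\,dt\le8e^{-\vartheta^2/2}=8k/M.$$
This gives $\Delta_2$. The last assertion follows from $2\vartheta\sqrt d\le2\vartheta^2+d/2$. □

**Proof of Lemma 2.2.** Let $Q_W(y\mid t)=P(V=y\mid U=\{t\})$, and let $\varphi$ be the standard normal density. Since $\Omega_\rho$ is uniform and independent of $g$,
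$$f_\rho(\omega,y)=\int Q_W(y\mid\omega-\rho u)\,\varphi(u)\,du.$$
This function is positive, periodic in $\omega$ and smooth in $(\omega,\rho)$. Compactness gives $\Lambda$.

Differentiating the Gaussian kernel gives $S_\rho(\Omega_\rho,V)=-E[g\mid\Omega_\rho,V]$. Hence $ES_\rho^2=-E[gS_\rho]\le1$ for each fixed $\rho$. The heat equation $\partial_\rho f_\rho=\rho\,\partial_\omega^2f_\rho$ and integration by parts on the circle give de Bruijn's identity [25] in the form
$$\frac{d\,H(V\mid\Omega_\rho)}{d\log_2\rho}=\rho^2\sum_y\int_0^1\frac{(\partial_\omega f_\rho)^2}{f_\rho}\,d\omega=ES_\rho^2. \tag{A.1}$$

At $\rho=1$, the density of $\Omega_1$ given $U$ is at most $1+1/\sqrt{2\pi}<\sqrt2$. Thus $I(V;\Omega_1)\le I(U;\Omega_1)\le1/2$, and
$$H(V\mid\Omega_1)\ge H(V)-\tfrac12.$$

At $\rho=2^{-W}$, the first $W$ digits $X$ of $U$ are determined by $\Omega_\rho$ and the integer $\lfloor\{2^WU\}+g\rfloor$. This integer is an unbiased random rounding of $g$, so its variance is at most $5/4$. By the maximum entropy bound for integer variables [25], its entropy is at most
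$$\tfrac12\log_2\big(2\pi e(\tfrac54+\tfrac1{12})\big)<\tfrac52.$$
Therefore $H(V\mid\Omega_{2^{-W}})\le H(V\mid X)+\tfrac52$.

Since $H(V)-H(V\mid X)=WC$, the integral of (A.1) over $\log_2\rho\in[-W,0]$ is at least $WC-3$. One of the $W$ unit intervals contributes at least $C-3/W$. Taking $\log_2\rho_*$ to be its left endpoint proves (2.4). □

## References

[1] Y. Eldar, M. Mishali, *Robust recovery of signals from a structured union of subspaces*, IEEE Trans. Inf. Theory, **55** (11) (2009).

[2] J. Huang, F. Zhang, J. Wang, W. Wang, *Group sparse recovery in impulsive noise via alternating direction method of multipliers*, Appl. Comput. Harmon. Anal., **49** (3) (2020).

[3] F. Wen, P. Liu, Y. Liu, et al., *Robust sparse recovery in impulsive noise via $l_p$-$l_1$ optimization*, IEEE Trans. Signal Process., **65** (1) (2017).

[4] E.J. Candès, T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory, **51** (12) (2005).

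[5] R. Foygel, L. Mackey, *Corrupted sensing: novel guarantees for separating structured signals*, arXiv:1305.2524.

[6] S. Karmalkar, E. Price, *Compressed sensing with adversarial sparse noise via L1 regression*, arXiv:1809.08055.

[7] I. Diakonikolas, C. Gao, D.M. Kane, J. Lafferty, A. Pensia, *Information-computation tradeoffs for noiseless linear regression with oblivious contamination*, arXiv:2510.10665.

[8] Y. Wu, S. Verdú, *Optimal phase transitions in compressed sensing*, IEEE Trans. Inf. Theory, **58** (10) (2012).

[9] D. Stotz, E. Riegler, E. Agustsson, H. Bölcskei, *Almost lossless analog signal separation and probabilistic uncertainty relations*, IEEE Trans. Inf. Theory, **63** (9) (2017).

[10] D.L. Donoho, A. Javanmard, A. Montanari, *Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing*, IEEE Trans. Inf. Theory, **59** (11) (2013).

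[11] L. Li, H. Mahdavifar, I. Kang, *A structured construction of optimal measurement matrix for noiseless compressed sensing via analog polarization*, arXiv:1212.5577.

[12] P.T. Boufounos, *Universal rate-efficient scalar quantization*, IEEE Trans. Inf. Theory, **58** (3) (2012).

[13] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters, *Exponential decay of reconstruction error from binary measurements of sparse signals*, arXiv:1407.8246.

[14] A. Joseph, A.R. Barron, *Fast sparse superposition codes have near exponential error probability for $R<C$*, IEEE Trans. Inf. Theory, **60** (2) (2014).

[15] J. Barbier, M. Dia, N. Macris, *Universal sparse superposition codes with spatial coupling and GAMP decoding*, IEEE Trans. Inf. Theory, **65** (9) (2019).

[16] S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE Int. Symp. Inf. Theory, 2011.

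[17] U.S. Kamilov, V.K. Goyal, S. Rangan, *Message-passing de-quantization with applications to compressed sensing*, IEEE Trans. Signal Process., **60** (12) (2012).

[18] D.L. Donoho, I. Johnstone, A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, IEEE Trans. Inf. Theory, **59** (6) (2013).

[19] M. Bayati, A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory, **57** (2) (2011).

[20] C. Rush, R. Venkataramanan, *Finite sample analysis of approximate message passing algorithms*, IEEE Trans. Inf. Theory, **64** (11) (2018).

[21] G. Li, Y. Wei, *A non-asymptotic distributional theory of approximate message passing for sparse and robust regression*, arXiv:2401.03923.

[22] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, **3** (3) (2014).

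[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[24] H. Furstenberg, *Ergodic fractal measures and dimension conservation*, Ergodic Theory Dynam. Systems, **28** (2) (2008).

[25] T.M. Cover, J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[26] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., **325** (1) (2014).
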